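# LaTra: A Pruning Algorithm that Runs in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning a trained network without retraining requires a reconstruction step, in which the surviving weights are adjusted to reproduce the original outputs. Every neuron has its own mask and its own ReLU activation pattern, so the neurons cannot share one matrix factorisation. Existing solvers either take cubic time or need polynomially many matrix products.

We show that, under the damping used in practice, convex reconstruction costs no more than evaluating the layer, up to logarithmic factors. A $d\times d$ layer with $d$ calibration samples is solved to high precision in $\tilde O(d^\omega)$ operations, where $\omega$ is the exponent of matrix multiplication. This holds for arbitrary activations and masks, for $\ell_1$ penalties, and for each step of difference of convex functions (DC) pruning. A faster solver would give a faster way to multiply matrices. We prove analogous results for Kronecker-factored curvature and for the joint Gauss–Newton reconstruction of all layers. We also show that conjugate gradients and ADMM can need $\Omega(d^{1/3})$ matrix products.

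## 1 Introduction

Trained networks are often compressed by users who cannot afford to train them again. A standard approach is to prune one layer at a time and refit its remaining weights on a calibration set. Net-Trim (Aghasi et al., 2016) does this with a convex program. LOBS (Dong et al., 2017) and OBC (Frantar et al., 2022) use the quadratic model of Hassibi & Stork (1992). Pitas et al. (2018) asked how cheap this step can be. Their algorithm FeTa writes the ReLU reconstruction error as a DC function and solves each convex subproblem by a variance-reduced stochastic gradient method.

The natural target is the cost of a forward pass, which is one matrix product. The obstacle is that the neurons share their inputs but not their Hessians. Frantar & Alistarh (2023) identify this as the main difficulty in pruning language models, since solving for each neuron separately costs $O(d^4)$. Their method SparseGPT therefore gives up optimality of the update. Li et al. (2024) bound its cost by $O(d^{2.53})$. Later work pursues the optimal update with ADMM, conjugate gradients or batched quadratic programming (Boža, 2024; Meng et al., 2024; Mozaffari, 2026).

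In practice the Hessian is damped by a fixed fraction of its mean diagonal entry. This bounds its *average* eigenvalue relative to its smallest one, but the condition number can still be of order $d$. Stochastic methods depend only on the average, but they take about $d$ successive steps, each of which modifies all $d^2$ weights. Full gradient methods use matrix products, but they pay for the large eigenvalues. A separate low-rank preconditioner for each neuron removes $r$ such eigenvalues at a cost polynomial in $r$ per neuron, and can leave a condition number of order $d/r$.

We obtain both advantages at once.

| Method | Problems solved | Operations |
|---|---|---|
| One factorisation per neuron | masked least squares | $d^{\omega+1}$ |
| FeTa; Katyusha (Allen-Zhu, 2017) | also $\ell_1$ and DC steps | $d^3$ |
| Accelerated proximal gradient | also $\ell_1$ and DC steps | $d^{\omega+1/2}$ |
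| Conjugate gradients (Axelsson & Lindskog, 1986) | masked least squares | $d^{\omega+1/3}$ |
| **This paper** | also $\ell_1$ and DC steps | $\boldsymbol{d^{\omega}}$ |

*Table 1: Bounds for a $d\times d$ layer, $d$ samples and constant damping, up to logarithms.*

### 1.1 Contributions

- We solve convex layerwise reconstruction at the cost of $\tilde O(\tau^{-1/2})$ forward passes, where $\tau\le1$ is the damping fraction (Theorem 2.1 and Corollary 4.1). The algorithm is a stochastic method that can be executed exactly through a few rounds' worth of dense matrix products.
- We also reach matrix multiplication time for two models that account for the remaining layers: the Gauss–Newton model of the whole network (Corollary 4.2) and Kronecker-factored curvature (Theorem 4.3).
- We show that the layerwise bound is optimal up to logarithms, and that solvers which alternate between the mask and functions of the Hessian cannot attain it (Theorem 4.4).

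Several ingredients are known. Row and column sampling for saddle-point problems with variance reduction is due to Palaniappan & Bach (2016), and Shi et al. (2017) gave a Bregman version. Lan & Zhou (2018) used the conjugate of the loss as a mirror map. The recursive evaluation of a causal recurrence goes back to Fischer & Stockmeyer (1974). Delayed block updates appear in Devarakonda et al. (2019) and in SparseGPT.

The new step is to use the loss *and* the regulariser as mirror maps, and to read each at only one sampled row per iteration. The rest of the state then evolves linearly, with coefficients common to all neurons, even though both the loss and the regulariser are nonlinear and differ between neurons.

### 1.2 Notation and Definitions

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $X_j$ for row $j$ of $X$, and $X_{\cdot l}$ for column $l$. The ReLU is $\rho(t)=\max(t,0)$.

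We count arithmetic operations on real numbers. Throughout, $\omega\in[2,3]$ is any number for which $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. One may take $\omega=2.372$ (Alman et al., 2025), and a recent preprint allows any $\omega>9/4$ (OpenAI, 2026). By splitting into square blocks, a product with dimensions $a,b,c$ costs $O(abc\,\min(a,b,c)^{\omega-3})$.

## 2 Our formulation

### 2.1 Reconstruction problems

For a nonzero $A\in\mathbb R^{m\times p}$ we minimise, over $U\in\mathbb R^{p\times k}$,

$$P(U)=\sum_{j=1}^m f_j\big((AU)_j\big)+\sum_{l=1}^p\Omega_l(U_l).\tag{1}$$

Each $f_j:\mathbb R^k\to\mathbb R$ is convex with $L$-Lipschitz gradient. Each $\Omega_l$ is closed, proper and convex. A gradient of $f_j$, or a proximal map of a multiple of $\Omega_l$, costs $O(k)$. We assume that $P$ is $\mu$-strongly convex for a known $\mu>0$, write $P^\star$ for its minimum, and put

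$$\kappa=L\|A\|^2/\mu .$$

For a layer with dense weights $W\in\mathbb R^{d_1\times d_2}$, the rows of $A$ are the inputs $a_j$, and $p=d_1$, $k=d_2$. The functions $\Omega_l$ can encode an arbitrary mask together with an $\ell_1$ penalty and damping.

*Linear reconstruction* uses $f_j(t)=\|t-W^\top a_j\|^2/m$.

*DC reconstruction* targets the error $\frac1m\sum_j\|\rho(U^\top a_j)-b_j\|^2$, where $b_j=\rho(W^\top a_j)$. The DC step of Pitas et al. (2018) at a point $U'$ replaces this error by the convex majorant with terms

$$f_j(t)=\frac1m\sum_i\big(\rho(t_i)^2-2b_{ji}s_{ji}t_i+b_{ji}^2\big),\qquad s_{ji}=\mathbf 1[(AU')_{ji}>0].\tag{2}$$

In both cases $L=2/m$. Let $H=A^\top A/m$. We call the problem **$\tau$-damped** if the regulariser contains the term $\tau\frac{\operatorname{tr}H}{d_1}\|U-W\|^2$. We can then take $\kappa=d_1/\tau$, whatever the spectrum of $H$. SparseGPT uses $\tau=0.01$.

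### 2.2 Optimisation

The algorithm needs fast products with $A$ and with its submatrices.

**Definition 2.1.** The matrix $A$ has *pass cost* $M\ge(m+p)k$ if the following hold.

1. The products $AU$ and $A^\top Y$, where $U$ and $Y$ have $k$ columns, cost $O(M)$. So do all row and column norms of $A$.
2. For any $n$ and any index sequences $j_1,\dots,j_n$ and $l_1,\dots,l_n$, the matrix $(A_{j_sl_t})_{s,t}$ and its transpose can be applied to an $n\times k$ matrix at cost $O(nM/m)$.

Put $\nu=L\|A\|^2/m$ and $q=\mu/(\mu+\nu)$. For a centre $V$, let $P_V(U)=P(U)+\frac\nu2\|U-V\|^2$. Define two maps that act row by row:

$$u(\Theta)_l=\operatorname{prox}_{\Omega_l/\nu}(V_l+\Theta_l/\nu),\qquad y(Z)_j=\nabla f_j(Z_j).$$

The minimiser of $P_V$ is $u(\Theta)$, where $\Theta=-A^\top y(Z)$ and $Z=Au(\Theta)$. We iterate on the pair $(\Theta,Z)$ rather than on the weights.

**Algorithm 1: LaTra (Lazy Trimming Algorithm)**

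1. Start from $U^0$ with $P(U^0)<\infty$, and set $V=U^0$.
2. For $h=1,\dots,I$:
   - Set $Z=AU^0$ and $\Theta=-A^\top y(Z)$.
   - Apply Algorithm 2 to $(\Theta,Z)$, $S$ times in succession.
   - Obtain $U^h$ from $u(\Theta)$ by one proximal gradient step on $P_V$. Linearise only the first sum in (1), and use step size $1/(L\|A\|^2)$.
   - Set $V=U^h+\frac{1-\sqrt q}{1+\sqrt q}(U^h-U^{h-1})$.
3. Return $\hat U=U^I$.

**Algorithm 2: One epoch from $(\Theta^{(0)},Z^{(0)})$**

1. Set $\alpha=1/(12m)$ and $\beta=1/(1+\alpha)$. Let $T$ be the least power of two with $T\ge48m$.
2. Set $\tilde U=u(\Theta^{(0)})$ and $\tilde Y=y(Z^{(0)})$.
3. For $0\le t<T$, independently draw $j_t$ with probabilities $\pi_j=\|A_j\|^2/\|A\|^2$ and $l_t$ with probabilities $\pi'_l=\|A_{\cdot l}\|^2/\|A\|^2$.
4. For $0\le t<T$, define the row vectors
$$e_t=\frac{y(Z^{(t)})_{j_t}-\tilde Y_{j_t}}{\pi_{j_t}},\qquad v_t=\frac{u(\Theta^{(t)})_{l_t}-\tilde U_{l_t}}{\pi'_{l_t}},$$
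and the next state
$$\Theta^{(t+1)}=\beta\big(\Theta^{(t)}-\alpha A^\top\tilde Y-\alpha A_{j_t}^\top e_t\big),\qquad Z^{(t+1)}=\beta\big(Z^{(t)}+\alpha A\tilde U+\alpha A_{\cdot l_t}v_t\big).$$
5. Return $(\Theta^{(T)},Z^{(T)})$.

Step 4 defines the iterates, but the intermediate matrices are never formed. Iteration $t$ reads only one row of each, and those row indices are known in advance. The influence of one block of iterations on the rows read by the next block is a product with a submatrix of $A$.

Our main result is the following.

**Theorem 2.1.** *Let $A$ have pass cost $M$, and let $\epsilon,\delta\in(0,1/2]$. For suitable $I$ and $S$, Algorithm 1 satisfies*

$$P(\hat U)-P^\star\le\epsilon\,\big(P(U^0)-P^\star\big)$$

*with probability at least $1-\delta$. It can be implemented in*

$$O\Big(M\sqrt{1+\kappa/m}\;\log^3\frac{m+\kappa}{\epsilon\delta}\Big)$$

*operations.*

The proof is in Appendix A.

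The DC objective $F\ge0$ is itself nonconvex, and we do not claim to minimise it globally. Theorem 2.1 solves each DC step. Taking $\epsilon=1/2$ and starting from the current iterate gains at least half the decrease of the majorant that an exact step would gain. Hence, among $K$ steps, some iterate is within $2F(U^0)/K$ of minimising its own majorant.

## 3 Generalization Error

### 3.1 The pruned layer

The ratio $\kappa/m$ also controls how many calibration samples are needed. Consider the first DC step, taken at $U'=W$. With $t=U^\top a$ and $b=\rho(W^\top a)$, its loss on one sample is

$$\ell(U;a)=\|\rho(t)-b\|^2+2\langle b,\rho(-t)\rangle .$$

This lies between the ReLU error $\|\rho(t)-b\|^2$ and the linear error $\|t-W^\top a\|^2$. A standard stability argument (Shalev-Shwartz & Ben-David, 2014, Chapter 13) gives the following bound.

**Proposition 3.1.** *Let $a,a_1,\dots,a_m$ be i.i.d. with norm at most $R$. Let $\Omega=\sum_l\Omega_l$ be nonnegative and $\mu$-strongly convex, and put $\kappa_R=2R^2/\mu$. Let $P=\frac1m\sum_j\ell(\cdot\,;a_j)+\Omega$. Suppose that $\hat U$ is computed from $a_1,\dots,a_m$ and satisfies $\mathbb E[P(\hat U)-P^\star]\le\xi$. Then $\mathcal E=\mathbb E\|\rho(\hat U^\top a)-\rho(W^\top a)\|^2$ obeys*

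$$\sqrt{\mathcal E}\le\Big(1+\frac{\kappa_R}m\Big)\sqrt{\min_U\{\mathbb E\,\ell(U;a)+\Omega(U)\}}+\sqrt{\kappa_R\,\xi}.$$

The proof is in Appendix B.

For a $d\times d$ layer with $\mu=2\tau R^2/d$, taking $m=\lceil d/(\tau\eta)\rceil$ makes the leading factor at most $1+\eta$. Returning the better of $\hat U$ and $U^0$ converts Theorem 2.1 into a bound on $\xi$. The total cost is then $\tilde O(d^\omega/(\tau\eta))$ for $\tau,\eta\le1$, for every input distribution on the ball.

### 3.2 The classifier

Suppose that the layers after the pruned one form a $\Lambda$-Lipschitz map. Let $o(x)$ be the gap between the two largest outputs of the dense network. The decision can change only if the output vector moves by at least $o(x)/\sqrt2$. By Markov's inequality, for every $\gamma>0$, pruning raises the expected test error by at most

$$\Pr[o(x)\le\gamma]+2\Lambda^2\mathcal E/\gamma^2 .$$

The factor $\Lambda$ can grow with the remaining depth, as Pitas et al. (2018) stress. Section 4.2 treats objectives that take the remaining layers into account.

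## 4 Time Complexity

### 4.1 A single layer

**Corollary 4.1.** *Let $m\ge d_1$ and $\tau\le1$. For arbitrary masks and $\ell_1$ penalties, the $\tau$-damped linear problem and each $\tau$-damped DC step can be solved as in Theorem 2.1 in*

$$\tilde O\big(\tau^{-1/2}\,m\,d_1d_2\min(d_1,d_2)^{\omega-3}\big)$$

*operations. For $m=d_1=d_2=d$ and constant $\tau$, this is $\tilde O(d^\omega)$.*

Apart from $\tilde O((m+d_1)d_2)$ operations, all the arithmetic of an epoch takes place inside dense matrix products. The multiplication routine is used as a black box.

The corollary also applies to an undamped objective $P_0$, with no assumption on its condition number. Up to the optimisation tolerance, the output satisfies

$$P_0(\hat U)\le P_0(U)+\tau\frac{\operatorname{tr}H}{d_1}\|U-W\|^2\qquad\text{for every }U.$$

### 4.2 Accounting for the remaining layers

Consider $D$ layers of width at most $d$, and $m\ge d$ scalar outputs, such as the losses on $m$ samples. For output $j$, let $a_j^c$ be the input to layer $c$, and let $g_j^c$ be the gradient with respect to that layer's pre-activations. To first order, weight changes $X^1,\dots,X^D$ move output $j$ by

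$$(AX)_j=\sum_{c=1}^D (a_j^c)^\top X^c g_j^c .\tag{3}$$

We treat all the weights as one column, so $k=1$. With $f_j(t)=t^2/m$, a mask and damping, problem (1) is the Optimal Brain Surgeon update of the entire network. It includes every interaction between layers (Hassibi & Stork, 1992; Singh & Alistarh, 2020).

**Corollary 4.2.** *Problem (1) with the operator (3) can be solved as in Theorem 2.1 in $\tilde O\big(Dmd^{\omega-1}\sqrt{1+\kappa/m}\big)$ operations.*

Here $Dmd^{\omega-1}$ is the cost of one batched backpropagation. If the damping is a constant fraction of the mean nonzero eigenvalue of the Hessian, then $\kappa=O(m)$. Both corollaries are proved in Appendix C.

A cheaper model replaces the curvature of one layer by a Kronecker product $H\otimes G$, where $G$ measures the sensitivity of the later layers (van der Ouderaa et al., 2024). This couples all $d^2$ unknowns, and a row gradient no longer costs $O(d)$. A different recursion applies.

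**Theorem 4.3.** *Assume $\omega>2$. Let $H\succeq\mu_HI$ and $G\succeq\mu_GI$ be $d\times d$, with known $\mu_H,\mu_G>0$. Put $\kappa_H=\operatorname{tr}H/(d\mu_H)$ and $\kappa_G=\operatorname{tr}G/(d\mu_G)$. Let*

$$Q(X)=\tfrac12\langle X,HXG\rangle+\sum_{l,i}\Omega_{li}(X_{li}),$$

*where each $\Omega_{li}$ is closed, proper and convex, with proximal maps of constant cost. From any feasible point, the expected optimality gap can be reduced by a factor $\epsilon\le1/2$ in $O(\kappa_H\kappa_G\,d^\omega\log(1/\epsilon))$ operations.*

Here $X=U-W$. If both factors are damped by a constant fraction of their mean diagonal, then $\kappa_H\kappa_G=O(1)$, although the condition number can be of order $d^2$. The proof is in Appendix D.

### 4.3 Lower bounds

Consider one neuron with weights $w$, damped Hessian $H$, and projection $\Pi$ onto its kept coordinates. Its error is $(u-w)^\top H(u-w)$. Define $\mathcal K_0=\operatorname{span}\{w\}$ and

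$$\mathcal K_{t+1}=\operatorname{span}\{\psi(H)x:\ x\in\mathcal K_t+\Pi\mathcal K_t,\ \psi:\mathbb R\to\mathbb R\}.$$

We call a solver *alternating with $T$ rounds* if its output lies in $\Pi\mathcal K_T$. With a constant number of rounds per iteration, this covers:

- projected gradient methods, with or without momentum;
- conjugate gradients preconditioned by any function of $H$;
- ADMM with any schedule of scalar penalties.

**Theorem 4.4.**

*(a) Multiplying two $n\times n$ matrices to relative Frobenius error $\sqrt\epsilon$ reduces, in $O(n^2)$ operations, to solving one masked linear reconstruction problem to relative gap $\epsilon$. This problem has $m=d_2=n$, $d_1=2n$ and $\kappa\le n+1$.*

*(b) Let $d\ge3$ and $r=\lfloor(d/2)^{1/3}\rfloor$. There are a neuron, a mask and a Hessian $H=H_0+I$, with $H_0\succeq0$ and $\operatorname{tr}H_0\le d$, on which every alternating solver with $T<r$ rounds has error at least $\frac r{3(T+1)}$ times the optimum.*

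By (a), the exponent in Corollary 4.1 cannot be lowered without multiplying matrices faster. By (b), alternating solvers need $\Omega(d^{1/3})$ rounds even for a constant-factor approximation, and even with $\tau\ge1$. The proof is in Appendix E.

## 5 Conclusion

With standard damping, convex reconstruction of a pruned layer has the same complexity as matrix multiplication, up to logarithms. Distinct masks, ReLU patterns and sparsity penalties do not raise the exponent. Neither does the coupling of neurons through Kronecker or Gauss–Newton curvature.

Our bounds count exact arithmetic operations, and we report no experiments. They depend polynomially on the inverse damping. It remains open whether undamped reconstruction with arbitrary masks can be done in $\tilde O(d^\omega)$ operations with only logarithmic dependence on the condition number.

## A. Proof of Theorem 2.1

We first bound the cost of an epoch. We then show that epochs converge linearly, and finally account for the outer loop.

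**Lemma A.1.** *The output of Algorithm 2 can be computed exactly in $O(M\log 2m)$ operations.*

*Proof.* Draw all indices first. With alias tables this costs $O(M)$. Since $\alpha\sum_{s<t}\beta^{t-s}=1-\beta^t$, unrolling the recurrences gives

$$\Theta^{(t)}_l=\beta^t\Theta^{(0)}_l-(1-\beta^t)(A^\top\tilde Y)_l-\alpha\beta^t\sum_{s<t}A_{j_sl}\,\beta^{-s}e_s,\tag{4}$$

$$Z^{(t)}_j=\beta^tZ^{(0)}_j+(1-\beta^t)(A\tilde U)_j+\alpha\beta^t\sum_{s<t}A_{jl_s}\,\beta^{-s}v_s.\tag{5}$$

Compute $\tilde U$, $\tilde Y$, $A\tilde U$ and $A^\top\tilde Y$ at cost $O(M)$. To obtain $e_t$ and $v_t$, we need only the sum in (4) at $l=l_t$ and the sum in (5) at $j=j_t$. Keep two accumulators in $\mathbb R^k$ for each $t$, initially zero. Process the interval $[0,T)$ recursively.

- For a singleton $\{t\}$, compute $e_t$ and $v_t$ from its accumulators, using one gradient and one proximal map.
- For an interval with halves $J_1<J_2$ of length $n$, first process $J_1$. Then, for all $t\in J_2$, add
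$$\sum_{s\in J_1}A_{j_sl_t}\beta^{-s}e_s\qquad\text{and}\qquad\sum_{s\in J_1}A_{j_tl_s}\beta^{-s}v_s$$
to the respective accumulators. Then process $J_2$.

Each pair $s<t$ is separated at exactly one node of the recursion. Its contribution is added after $s$ has been processed and before $t$ is. The accumulators are therefore correct when they are read.

The additions at one node are two products of the kind in Definition 2.1(2), so they cost $O(nM/m)$. There are $T/(2n)$ nodes for each $n$, and $T<96m$. Each of the $\log_2T$ levels thus costs $O(M)$. The leaves cost $O(Tk)=O(M)$.

Finally, at $t=T$, collect the terms of (4) with equal $j_s$ and those of (5) with equal $l_s$. The whole output then follows from one product with $A^\top$ and one with $A$. ∎

**Lemma A.2.** *For any centre $V$, one round of Algorithm 1 produces $U^+$ with*

$$\mathbb E\,[P_V(U^+)-\min P_V]\le m(m+1)2^{-S}\,\big(P_V(U^0)-\min P_V\big).$$

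*Proof.* Write $P_V(U)=f(AU)+\varphi(U)$, where $f=\sum_jf_j$ and $\varphi$ is $\nu$-strongly convex. The conjugate $\varphi^*$ has a $(1/\nu)$-Lipschitz gradient, and $\nabla\varphi^*=u$.

Let $U_*$ minimise $P_V$, and put $Z_*=AU_*$, $Y_*=y(Z_*)$ and $\Theta_*=-A^\top Y_*$. Optimality gives $\Theta_*\in\partial\varphi(U_*)$, so $u(\Theta_*)=U_*$. Define

$$D_1(\Theta)=\varphi^*(\Theta)-\varphi^*(\Theta_*)-\langle U_*,\Theta-\Theta_*\rangle,$$

$$D_2(Z)=f(Z)-f(Z_*)-\langle Y_*,Z-Z_*\rangle .$$

These functions are convex and nonnegative, and they vanish at $\Theta_*$ and $Z_*$ respectively. A nonnegative function $g$ with $c$-Lipschitz gradient satisfies $\|\nabla g\|^2\le2cg$. Hence

$$\|u(\Theta)-U_*\|^2\le\frac2\nu D_1(\Theta),\qquad\|y(Z)-Y_*\|^2\le2L\,D_2(Z).\tag{6}$$

Let $\Phi_t=D_1(\Theta^{(t)})+D_2(Z^{(t)})$.

*One iteration.* Condition on the iterations before $t$, and abbreviate $U=u(\Theta^{(t)})$ and $Y=y(Z^{(t)})$. Put

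$$N_1=-A^\top(\tilde Y-Y_*)-A_{j_t}^\top e_t,\qquad N_2=A(\tilde U-U_*)+A_{\cdot l_t}v_t .$$

Since $\alpha\beta=1-\beta$,

$$\Theta^{(t+1)}=\beta(\Theta^{(t)}+\alpha N_1)+(1-\beta)\Theta_*,\qquad Z^{(t+1)}=\beta(Z^{(t)}+\alpha N_2)+(1-\beta)Z_* .$$

Convexity, followed by smoothness, gives

$$\Phi_{t+1}\le\beta\Big(\Phi_t+\alpha\langle U-U_*,N_1\rangle+\alpha\langle Y-Y_*,N_2\rangle+\frac{\alpha^2}{2\nu}\|N_1\|^2+\frac{\alpha^2L}2\|N_2\|^2\Big).$$

We have $\mathbb EN_1=-A^\top(Y-Y_*)$ and $\mathbb EN_2=A(U-U_*)$. The two inner products therefore cancel in expectation.

By the choice of $\pi$, the variance of $N_1$ is at most $\|A\|^2\|Y-\tilde Y\|^2$. Consequently

$$\mathbb E\|N_1\|^2\le\|A\|^2\big(3\|Y-Y_*\|^2+2\|\tilde Y-Y_*\|^2\big).$$

The same bound holds for $N_2$, with $U$ in place of $Y$. Now use (6), $L\|A\|^2/\nu=m$ and $\alpha m=1/12$ to obtain

$$\mathbb E\Phi_{t+1}\le\frac{(1+\alpha/4)\Phi_t+(\alpha/6)\Phi_0}{1+\alpha}.$$

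*One epoch.* This recurrence has fixed point $\frac29\Phi_0$ and contraction factor at most $1-\alpha/2$. Since $T\ge4/\alpha$,

$$\mathbb E\Phi_T\le\big(\tfrac29+e^{-2}\big)\Phi_0\le\tfrac12\Phi_0 .$$

*Initialisation.* Let $\Gamma=P_V(U^0)-\min P_V$. Then

$$\Gamma=D_2(AU^0)+\varphi(U^0)-\varphi(U_*)-\langle\Theta_*,U^0-U_*\rangle\ge D_2(AU^0).$$

By smoothness and (6), the initial value of $D_1$ is at most $\frac1{2\nu}\|A^\top(y(AU^0)-Y_*)\|^2\le m\Gamma$. After $S$ epochs, the potential $\Phi$ therefore satisfies $\mathbb E\Phi\le(m+1)2^{-S}\Gamma$.

*Output.* Let $U=u(\Theta)$ after the last epoch. The point $U^+$ minimises, over $X$,

$$f(AU)+\langle A^\top y(AU),X-U\rangle+\frac{L\|A\|^2}2\|X-U\|^2+\varphi(X).$$

This function is at least $P_V(X)$. Evaluating it at $X=U_*$, and using convexity of $f$ and (6), gives

$$P_V(U^+)-\min P_V\le\frac{L\|A\|^2}2\|U-U_*\|^2\le m\Phi .\qquad∎$$

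*The outer loop.* Let $\Delta=P(U^0)-P^\star$. We use Theorem 3.1 of Lin et al. (2015), with their rate parameter set to $\sqrt q/2$. For a $\mu$-strongly convex composite objective and the extrapolation in Algorithm 1, it states the following. If every round $i\le h$ minimises its $P_V$ to additive error at most $\eta_i=\frac29\Delta(1-\sqrt q/2)^i$, then

$$P(U^h)-P^\star\le\frac{32}q\Big(1-\frac{\sqrt q}2\Big)^{h+1}\Delta.\tag{7}$$

Take $I=\lceil2q^{-1/2}\ln(32/(q\epsilon))\rceil$. Then (7) gives the required accuracy at $h=I$. Also $\eta_h\ge c\,(q\epsilon)^2\Delta$ for all $h\le I$, with an absolute constant $c>0$.

Suppose that all rounds before $h$ met their tolerance. By (7) and strong convexity, every earlier iterate has squared distance at most $64\Delta/(q\mu)$ from the minimiser of $P$. Thus $\|V-U^0\|^2\le1024\Delta/(q\mu)$. Since $\nu/\mu\le1/q$,

$$P_V(U^0)-\min P_V\le\Delta+\frac\nu2\|V-U^0\|^2\le513\,\Delta/q^2 .$$

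By Lemma A.2 and Markov's inequality, $S=O(\log(m/(q\epsilon\delta)))$ epochs make round $h$ fail with probability at most $\delta/I$. A union bound gives the success probability.

By Lemma A.1, the total cost is $O(ISM\log2m)$. Since $1/q=1+\kappa/m$, the theorem follows. ∎

## B. Proof of Proposition 3.1

The function $\ell(\cdot\,;a)$ is nonnegative and convex, with a $2R^2$-Lipschitz gradient. Hence $\|\nabla\ell\|\le2R\sqrt\ell$, and $\sqrt\ell$ is $R$-Lipschitz.

Let $U_*$ minimise $P$, and let $U'$ minimise $P+\ell(\cdot\,;a)/m$. Then $-\nabla\ell(U';a)/m\in\partial P(U')$. Strong convexity gives

$$\|U'-U_*\|\le\frac{2R\sqrt{\ell(U';a)}}{m\mu},\qquad\|\hat U-U_*\|^2\le\frac2\mu\big(P(\hat U)-P^\star\big).$$

It follows that

$$\sqrt{\ell(\hat U;a)}\le\Big(1+\frac{\kappa_R}m\Big)\sqrt{\ell(U';a)}+\sqrt{\kappa_R\big(P(\hat U)-P^\star\big)}.$$

The point $U'$ is a symmetric function of all $m+1$ samples. Using $\Omega\ge0$ and the optimality of $U'$, for any fixed $U$,

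$$\mathbb E\,\ell(U';a)\le\frac m{m+1}\,\mathbb E\Big[P(U)+\frac{\ell(U;a)}m\Big]\le\mathbb E\,\ell(U;a)+\Omega(U).$$

Minkowski's inequality and $\mathcal E\le\mathbb E\,\ell(\hat U;a)$ complete the proof. ∎

## C. Proof of Corollaries 4.1 and 4.2

In each case it suffices to verify Definition 2.1.

*One layer.* Put $c(x)=\max(x,d_2)\min(x,d_2)^{\omega-2}$ and $M=m\,c(d_1)$. Condition 1 is the cost of a rectangular product.

For condition 2, merge repeated column indices by adding or copying the corresponding rows of the other factor or of the result. This costs $O(nd_2)$ and leaves an $n\times n'$ matrix with $n'\le\min(n,d_1)$. Extracting this matrix and applying it, or its transpose, costs $O(n\,c(n'))$. Since $c$ is nondecreasing, this is $O(nM/m)$. Finally, $\kappa/m=d_1/(\tau m)\le1/\tau$.

*The whole network.* Put $M=Dmd^{\omega-1}$. For a list of $n\ge d$ outputs, stack the vectors $a_j^c$ and $g_j^c$ as the rows of matrices $A^c$ and $G^c$.

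The operator (3) multiplies $A^c$ by $X^c$, takes row-wise inner products with $G^c$, and sums over $c$. Its transpose maps $z$ to the matrices $(A^c)^\top\operatorname{diag}(z)G^c$. Both cost $O(Dnd^{\omega-1})$. A list of columns is handled by scattering into, or reading from, the full weight matrices. This gives the full products, and condition 2 for $n\ge d$.

For $n<d$, each entry of $A$ is a product of two known numbers. Direct multiplication then costs $O(n^2)\le O(nM/m)$.

The squared row norms are $\sum_c\|a_j^c\|^2\|g_j^c\|^2$. The squared column norms are the entries of $(A^c\odot A^c)^\top(G^c\odot G^c)$, where $\odot$ is the entrywise product. These cost $O(M)$. ∎

## D. Proof of Theorem 4.3

We first solve instances whose diagonals are controlled, and then reduce the general case to them. The one-step estimate is the usual one for random block descent (Richtárik & Takáč, 2016). We apply it recursively to product blocks.

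**Step 1: balanced instances.** Fix an integer $B$ with $B^{\omega-2}\ge16$. Call an $n\times n$ instance *balanced* if $n$ is a power of $B$, $\operatorname{diag}H\preceq2H$ and $\operatorname{diag}G\preceq2G$. We construct a procedure that halves the expected gap of a balanced instance.

For $n=1$, solve exactly with one proximal map. Otherwise repeat the following $8B^2$ times:

- Choose a uniformly random set of $n/B$ rows and, independently, of $n/B$ columns.
- Freeze all entries outside this block, and call the procedure on the block from its current value.

The block problem is balanced, because its factors are principal submatrices of $H$ and $G$. Its linear term costs $O(n^\omega)$ to compute and can be absorbed into the functions $\Omega_{li}$. The cost therefore satisfies

$$C(n)\le8B^2\big(C(n/B)+O(n^\omega)\big),$$

so $C(n)=O(n^\omega)$.

For correctness, let $X$ be the current point, $X_*$ the minimiser, and $E=X_*-X$. Let $\Pi_1,\Pi_2$ project onto the chosen rows and columns. If $\sigma\le1/B$ is the probability that two given rows are both chosen, then

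$$\mathbb E\,\Pi_1H\Pi_1=\sigma H+(1/B-\sigma)\operatorname{diag}H\preceq(2/B)H .$$

The same holds for $G$. By independence, $E'=\Pi_1E\Pi_2$ satisfies $\mathbb E\langle E',HE'G\rangle\le4B^{-2}\langle E,HEG\rangle$.

Write $\Omega=\sum_{l,i}\Omega_{li}$. Each entry is chosen with probability $B^{-2}$, so convexity of the $\Omega_{li}$ gives

$$\begin{aligned}\mathbb E\,Q(X+E'/4)-Q(X)&\le\frac1{4B^2}\Big(\langle HXG,E\rangle+\tfrac12\langle E,HEG\rangle+\Omega(X_*)-\Omega(X)\Big)\\&=-\frac{Q(X)-Q(X_*)}{4B^2}.\end{aligned}$$

Exact minimisation over the block does at least as well. By induction, the recursive call obtains at least half of the exact decrease in expectation. After $8B^2$ calls, the expected gap has been multiplied by at most $(1-\frac1{8B^2})^{8B^2}<\frac12$.

**Step 2: bounded diagonals.** Suppose that $n$ is a power of $B$, $\operatorname{diag}H\preceq c_HH$ and $\operatorname{diag}G\preceq c_GG$. The matrices $\hat H=H+\operatorname{diag}H$ and $\hat G=G+\operatorname{diag}G$ are balanced. With $c=(1+c_H)(1+c_G)$,

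$$H\otimes G\preceq\hat H\otimes\hat G\preceq c\,H\otimes G .$$

Expand the quadratic part of $Q$ about the current point $X$, and replace its Hessian by $\hat H\otimes\hat G$. The resulting objective $\hat Q$ satisfies $\hat Q\ge Q$ and $\hat Q(X)=Q(X)$. By convexity of $\Omega$,

$$\hat Q(X+E/c)\le Q(X)-\frac{Q(X)-Q(X_*)}c .$$

One call of Step 1 on $\hat Q$ therefore multiplies the expected gap of $Q$ by at most $1-\frac1{2c}$. Hence $O(c\log(1/\epsilon))$ calls suffice.

**Step 3: general instances.** Let $n$ be a power of $B$ with $2d\le n<2Bd$. Choose positive integers $n_l\ge dH_{ll}/\operatorname{tr}H$ with sum $n$, and split coordinate $l$ into $n_l$ copies. Let $S_1\in\mathbb R^{d\times n}$ have entries $n_l^{-1/2}$ in row $l$ at those copies, and zeros elsewhere. Then $S_1S_1^\top=I$. Define

$$H'=S_1^\top HS_1+\mu_H(I-S_1^\top S_1).$$

We have $H'\succeq\mu_HI$, and its diagonal entries are at most $\operatorname{tr}H/d+\mu_H$. Thus $\operatorname{diag}H'\preceq2\kappa_HH'$. Define $n'_i$, $S_2$ and $G'$ in the same way from $G$.

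Give each copy of entry $(l,i)$ the regulariser

$$x\mapsto\frac1{n_ln'_i}\,\Omega_{li}\big(\sqrt{n_ln'_i}\;x\big),$$

and call the resulting objective $Q'$. Jensen's inequality and $H'\otimes G'\succeq(S_1^\top HS_1)\otimes(S_2^\top GS_2)$ give $Q'(X')\ge Q(S_1X'S_2^\top)$. Equality holds when $X'=S_1^\top XS_2$.

The two problems thus have the same minimum. Lifting the initial point preserves its gap, and mapping the output back does not increase its gap. Step 2 applies to $Q'$ with $c=O(\kappa_H\kappa_G)$ and $n=O(d)$. ∎

## E. Proof of Theorem 4.4

**(a)** Let the factors be $X$ and $Y$, rescaled so that $\|X\|\le1$. Take

$$A=\begin{pmatrix}I&X\end{pmatrix},\qquad W=\begin{pmatrix}0\\Y\end{pmatrix}.$$

Prune the last $n$ inputs, and minimise $\|A(U-W)\|^2+\|U-W\|^2$. Here $L=\mu=2$ and $\kappa=\|A\|^2\le n+1$.

In terms of the kept block $U'$, the objective equals $2\|U'-XY/2\|^2$ plus a constant. Starting from zero, a relative gap of $\epsilon$ therefore gives $\|2U'-XY\|\le\sqrt\epsilon\,\|XY\|$.

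**(b)** We adapt the chain construction of Nesterov (2004), assigning its links alternately to the Hessian and to the mask. Since $2r+1\le d$, we can choose orthonormal vectors $z_0,\dots,z_{2r}$ such that

$$z_0\quad\text{and}\quad(z_{2i-1}-z_{2i})/\sqrt2,\qquad1\le i\le r,$$

are distinct coordinate vectors. Prune exactly these coordinates. Set $w=z_0$ and

$$H_0=r^2\sum_{i=0}^{r-1}(z_{2i}-z_{2i+1})(z_{2i}-z_{2i+1})^\top .$$

Then $\operatorname{tr}H_0=2r^3\le d$.

Write $x=w-u$ and $x_i=\langle x,z_i\rangle$. The vector $u$ respects the mask exactly when $x_0=1$ and $x_{2i-1}=x_{2i}$ for $1\le i\le r$. Its error is

$$\|x\|^2+r^2\sum_{i=0}^{r-1}(x_{2i}-x_{2i+1})^2 .$$

The choice $x_{2i-1}=x_{2i}=1-i/r$ shows that the optimum is at most $3r$.

The span of $z_0,\dots,z_{2t-1}$ is invariant under every function of $H$. The span of $z_0,\dots,z_{2t}$ is invariant under $\Pi$. By induction, $\Pi\mathcal K_T$ lies in the span of $z_0,\dots,z_{2T}$.

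For $T<r$, the solver's output therefore has $x_{2T+1}=0$. The $T+1$ differences $x_{2i}-x_{2i+1}$ with $0\le i\le T$ then sum to one. By Cauchy–Schwarz, the error is at least $r^2/(T+1)$. Dividing by $3r$ proves the claim. ∎
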